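\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\title{On Learning an Almost-Tree from Its Descendant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we revisit the problem of learning a rooted tree with one extra edge, when the learner may only ask whether one vertex can reach another. Janardhanan and Reyzin showed that a randomized algorithm learns such an ``almost-tree'' of bounded degree with $O(n(\log n)^3+nh)$ queries, where $n$ is the number of vertices and $h$ is the height. We give a short, self-contained proof of their theorem, using a deterministic greedy algorithm that makes $O(nh)$ queries. It needs no separators, no recursion, and no search for the extra edge. We then observe that the same proof handles any number of extra edges.

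\keywords{Graph learning \and Path queries \and Almost-trees \and Query complexity.}
\end{abstract}

\section{Introduction}

In \textbf{graph reconstruction}, a learner knows the vertices of a graph and must discover its edges through as few experiments as possible. The vertices may be species whose history is inferred from genetic distances~\cite{Hein89}, or variables whose causal relations are exposed by interventions~\cite{BelloH18}. The second example leads to the \textbf{path queries} of Wang and Honorio~\cite{WangH19}: the learner names two vertices and is told whether the first can reach the second. Wang and Honorio learn a rooted tree with $n$ vertices and maximum degree $d$ from $O(dn\log^2 n)$ such queries in expectation.

Janardhanan and Reyzin~\cite{JanardhananR20} consider almost-trees, which are rooted trees with one extra edge. Their main result~\cite[Theorem~3]{JanardhananR20} is that a reconstructable almost-tree of constant degree and height $h$ can be learned by a randomized algorithm with $O(n(\log n)^3+nh)$ queries. Their proof has two stages. The first builds a spanning tree by recursively cutting the graph at a balanced separator, which is found by sampling and randomized binary search. The second is another recursion, which locates the missing edge.

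Afshar and Goodrich~\cite{AfsharG22} follow the same two stages and obtain $O(n\log n+nh)$ queries in $O(\log n)$ parallel rounds with high probability, together with a matching lower bound on the queries. Since constant degree forces $h=\Omega(\log n)$, their bound is $O(nh)$. For trees, they also give a short deterministic $O(nh)$ algorithm~\cite[Algorithm~1]{AfsharG22}, which is the closest precursor of ours. It finds a child of the root by a linear scan, queries for the descendants of that child, cuts them off, and recurses. We borrow the scan and the top-down approach from it. Because that algorithm cuts the vertex set into disjoint pieces, it gives each vertex at most one parent, and on an almost-tree it would still need a second stage.

In this work, we show that one stage is enough. Our algorithm computes the full descendant set of every vertex, and it lets these sets overlap. Its cost is at most a constant times their total size, which we bound by counting ancestors. The extra edge appears only in that count. This proves the theorem of Janardhanan and Reyzin with a different algorithm, without randomness and without the $n(\log n)^3$ term (see Section~\ref{subsec:main}). As a by-product, we answer their question about multiple extra edges (see Section~\ref{subsec:multiple}).

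\section{Preliminaries}

Let $G=(V,E)$ be a directed graph on $n\ge 2$ vertices. We say that $u$ reaches $v$ if $G$ has a directed path from $u$ to $v$; in particular, every vertex reaches itself. The graph is rooted if some vertex $r$, the root, reaches every vertex. Its height $h$ is the largest number of edges on a directed path starting at $r$. The learner is given only $V$.

\begin{definition}[path query, descendants, ancestors]
The path query $Q(u,v)$ returns $1$ if $u$ reaches $v$, and $0$ otherwise. The descendant set and the ancestor set of $v$ are
\[
D(v)=\{u: Q(v,u)=1\} \qquad\mbox{and}\qquad A(v)=\{u: Q(u,v)=1\}.
\]
\end{definition}

\begin{definition}[almost-tree]
An almost-tree consists of a spanning tree, directed away from the root, and one extra directed edge.
\end{definition}

An edge $(u,v)$ is transitive if a longer path also leads from $u$ to $v$. Path queries can neither detect transitive edges nor recover the edges of a strongly connected component, so the promise that $G$ is \textbf{path query reconstructable} excludes both transitive edges and directed cycles~\cite[Sections~2 and~3.2]{JanardhananR20}. We use the term to mean just that $G$ has neither.

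The edges of such a graph can be read off from its descendant sets, a standard fact about transitive reductions~\cite{AhoGU72}. Indeed, the descendant sets determine the ancestor sets, and $D(u)\cap A(v)$ is the set of vertices lying on paths from $u$ to $v$. Hence
\begin{equation}\label{eq:edges}
E=\{(u,v): |D(u)\cap A(v)|=2\}.
\end{equation}

\section{Learnability results}

\subsection{Almost-trees}\label{subsec:main}

Our main result is the following strengthening of~\cite[Theorem~3]{JanardhananR20}.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is deterministic and learns any path query reconstructable almost-tree with $n$ vertices, maximum degree $d$ and height $h$ using at most $2n+4dn(h+1)$ path queries. For $d=O(1)$, this is $O(nh)$.
\end{theorem}

The algorithm keeps a list $\mathcal{L}$, holding $V$ and the descendant sets found so far, and the set $U$ of vertices whose descendant sets are still unknown. Each round of the while loop finds one more descendant set, and makes all its queries inside the smallest listed set that still meets $U$.

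\begin{algorithm}
\caption{Learn Descendant Sets}\label{alg:main}
\begin{algorithmic}[1]
\State $U\gets V$, \ $\mathcal{L}\gets\{V\}$
\While{$U\neq\emptyset$}
  \State $S\gets$ a smallest set in $\mathcal{L}$ that meets $U$ \label{line:smallest}
  \State $c\gets$ any vertex of $S\cap U$ \Comment{$c$ is the current candidate}
  \For{$u\in S\cap U$} \Comment{the scan}
    \State \textbf{if} $Q(u,c)=1$ \textbf{then} $c\gets u$
  \EndFor
  \State $D(c)\gets\{u\in S: Q(c,u)=1\}$ \label{line:desc} \Comment{all of $S$, not only $S\cap U$}
  \State add $D(c)$ to $\mathcal{L}$ and remove $c$ from $U$
\EndWhile
\State \Return the edge set given by~\eqref{eq:edges}
\end{algorithmic}
\end{algorithm}

The analysis rests on one observation, valid in every acyclic graph.

\begin{lemma}\label{lem:edge}
Line~\ref{line:desc} computes $D(c)$ correctly. In every round after the first, the vertex $c$ removed from $U$ has an incoming edge $(v,c)$ with $S=D(v)$.
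\end{lemma}

\begin{proof}
By induction on the rounds, $S$ is $V$ or a true descendant set. As $c\in S$, all descendants of $c$ lie in $S$, which gives the first claim.

Each new candidate in the scan reaches the previous one, so the final $c$ reaches all the candidates. If $w\in S\cap U$ reaches $c$, then $w$ also reaches all the candidates, so it became the candidate when it was scanned. Then $c$ reaches $w$, and $w=c$ by acyclicity. Thus \emph{no other vertex of $S\cap U$ reaches $c$}.

In particular, the first round removes the root, whose descendant set is $V$. So in any later round, $S=D(v)$ for some $v\notin U$, and $c\neq v$. Let $(w,c)$ be the last edge of a path from $v$ to $c$. Since $w\in S$ reaches $c$, we have $w\notin U$, and so $D(w)\in\mathcal{L}$. This set contains $c\in U$ and is a subset of $S$, so the choice in line~\ref{line:smallest} forces $D(w)=S=D(v)$. By acyclicity, $w=v$.
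\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
After $n$ rounds all descendant sets are known, so the output is correct by~\eqref{eq:edges}.

A round makes at most $2|S|$ queries, which is $2n$ for the first round. Charge each later round to the edge $(v,c)$ given by Lemma~\ref{lem:edge}. No edge is charged twice, because no vertex $c$ is removed twice. The number of queries is therefore at most
\begin{equation}\label{eq:cost}
2n+\sum_{(v,c)\in E}2|D(v)| \;\le\; 2n+2d\sum_{v\in V}|D(v)| \;=\; 2n+2d\sum_{u\in V}|A(u)|,
\end{equation}
where the last two sums both count the pairs $(v,u)$ such that $v$ reaches $u$.

Finally, let $G$ consist of the tree $T$ and the extra edge $(a,b)$. A path ending at $u$ either stays in $T$, or stays in $T$ until it arrives at $a$. So every ancestor of $u$ lies on the path of $T$ from $r$ to $u$ or on the path of $T$ from $r$ to $a$. Hence $|A(u)|\le 2(h+1)$, and~\eqref{eq:cost} is at most $2n+4dn(h+1)$.
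\qed
\end{proof}

\subsection{Multiple extra edges}\label{subsec:multiple}

Janardhanan and Reyzin~\cite[Section~4]{JanardhananR20} ask for an algorithm whose query complexity depends on the number of extra edges. The proof above already provides one. Call $G$ a $k$-almost-tree if it consists of a spanning tree, directed away from the root, and $k\ge 1$ extra edges.

\subsection*{Lower bound}

We first show what dependence on $k$ to expect, by placing $k$ copies of the caterpillar from~\cite[Theorems~2 and~4]{JanardhananR20} side by side.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $\ell\ge 2$ and $m$ be integers with $k\ell\le m\le 2^{\ell}$. There is a family of path query reconstructable $k$-almost-trees with maximum degree at most $4$, with $n=\Theta(m)$ vertices and height $h=\Theta(\ell)$, on which every zero-error randomized algorithm has worst-case expected query complexity $\Omega(knh)$.
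\end{theorem}

\begin{proof}
Take $k$ disjoint directed paths with $\ell$ vertices each. Give each of their vertices a new child, and let $X$ be the set of these $k\ell$ children. Join a new root $r$ to the first vertices of the paths by a balanced binary tree directed away from $r$. Join their last vertices to a new vertex $z$ by a balanced binary tree directed towards $z$. (If $k=1$, each of these trees is a single edge.) Make $z$ the root of a further balanced binary tree, directed away from $z$, with a set $Y$ of $m$ leaves. The resulting graph $H$ is a rooted tree plus $k-1$ edges.

The family consists of the $N=k\ell m$ graphs $H+(x,y)$ with $x\in X$ and $y\in Y$. They are acyclic and have the stated size, degree and height. They have no transitive edges, since whenever a vertex has two parents, neither parent reaches the other.

In $H$, the vertex $y$ has no children, and every ancestor of $x$ other than $x$ already reaches $y$ through $z$. So adding $(x,y)$ changes only the answer to $Q(x,y)$. A correct deterministic algorithm must therefore query the hidden pair or all the other $N-1$ pairs in $X\times Y$. For a uniformly random hidden pair, this takes at least $(N-1)/2=\Omega(knh)$ queries on average. Averaging over the random bits extends the bound to randomized algorithms.
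\qed
\end{proof}

\subsection*{Upper bound}

For constant degree, Algorithm~\ref{alg:main} matches this bound without being told $k$.

\begin{theorem}\label{thm:multiple}
Algorithm~\ref{alg:main} learns any path query reconstructable $k$-almost-tree with $n$ vertices, maximum degree $d$ and height $h$ using at most $2n+2d(k+1)n(h+1)$ path queries.
\end{theorem}

\begin{proof}
Only the last paragraph of the proof of Theorem~\ref{thm:main} changes. Every ancestor of $u$ now lies on the tree path from $r$ to $u$ or on the tree path from $r$ to the tail of an extra edge. So $|A(u)|\le (k+1)(h+1)$, and we apply~\eqref{eq:cost}.
\qed
\end{proof}

\section{Open problems}

Our algorithm is sequential, while that of Afshar and Goodrich~\cite{AfsharG22} handles one extra edge in $O(\log n)$ parallel rounds. We do not know whether $O(knh)$ queries in $O(\log n)$ rounds suffice for all $k$ at constant degree. We also leave open the optimal dependence on $d$ when the degree is not constant.

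\end{document}
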